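# Self-Repelling Langevin Dynamics Beats the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-repelling samplers push a trajectory away from its own past in order to reduce the error of ergodic averages. For general targets on continuous spaces, their existing guarantees improve at best the constant in the Monte Carlo rate $t^{-1/2}$. We show that the exponent itself improves. We add to the Langevin diffusion a drift that accumulates the Stein features of the visited points and uses only the score of the target. Started from an empty memory, the occupation measure has kernel Stein discrepancy of order $\sqrt{\Gamma}/t$, where $\Gamma$ is the information gain of the kernel. This is $\mathrm{polylog}(t)/t$ for Gaussian and inverse multiquadric kernels. Started from a Gaussian memory, every square-integrable test function has zero asymptotic variance. Finally, for Sobolev test functions on the torus, we find the best exponent achievable by any history-dependent drift of bounded mean square, and we show that self-repulsion attains it.

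## 1 Introduction

Many tasks in Bayesian learning reduce to computing expectations under a distribution $\pi$ of which only the score $s=\nabla\log\pi$ is available. The usual approach runs an ergodic process $(X_t)$ and replaces $\pi$ by the occupation measure
$$\mu_t=\frac1t\int_0^t\delta_{X_r}\,dr .$$
For the Langevin diffusion, the central limit theorem gives an error $\mu_t(f)-\pi(f)$ of order $t^{-1/2}$.

A Markov process does not know which regions it has already oversampled. This motivates processes of the form
$$dX_t=\big(s(X_t)+c_t\big)\,dt+\sqrt2\,dB_t, \tag{1}$$
where $c_t$ may depend on the whole past, but not on the test function $f$. We address two questions. Can a repulsive drift built from the score make $\mu_t$ converge faster than $t^{-1/2}$ for a general target? And what is the best possible rate when $\mathbb E|c_t|^2$ must remain bounded?

**Related works.** On finite graphs, the self-repellent random walk of Doshi et al. (2023) has asymptotic variance $O(1/\alpha)$ at repulsion strength $\alpha$. True self-avoiding walks reach an error $O(\sqrt{\log t}/t)$ (Ding and Anantharam, 2026). Both methods store visit counts and require a finite state space.

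For general spaces, Hu et al. (2026) summarize the past by a running average of the score. Their guarantee is a central limit theorem, so the gain is in the constant. Ye et al. (2020) repel a Langevin particle from a window of past samples through the Stein variational vector field, and prove that the target is preserved asymptotically. Rates faster than Monte Carlo can be obtained by other means, such as reweighting the output (Oates et al., 2017) or using quasi-random inputs (Liu, 2023). To our knowledge, both questions above were open.

**Contributions.** We study the Stein repulsion accumulated over the entire past, without normalization.

- From an empty memory, we prove a non-asymptotic exponential inequality for the kernel Stein discrepancy (KSD) of $\mu_t$, with no mixing assumption (Theorem 2). For confining targets, it gives the rate $o(t^{-1/2})$ for every admissible kernel and $\mathrm{polylog}(t)/t$ for the standard smooth ones.
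- From a Gaussian memory, we bound the error of every $f\in L^2(\pi)$ and show that its asymptotic variance vanishes (Theorem 6).
- On the $d$-dimensional torus, the optimal error of (1) over the Sobolev ball of order $\sigma$ is $t^{-\min\{1,\,1/2+(\sigma+1)/d\}}$. Self-repulsion attains it, up to a factor $\sqrt{\log t}$ in the single case $\sigma+1=d/2$ (Theorem 8).

Section 2 fixes the setting, and Section 3 defines the dynamics. The results are stated in Section 4 and illustrated in Section 5. Their proofs are in the appendix.

## 2 Background

### 2.1 Notations

The state space $\mathcal X$ is $\mathbb R^d$ or the flat torus $\mathbb T^d$, whose characters are $e^{in\cdot x}$, $n\in\mathbb Z^d$. We write $|\cdot|$ for the Euclidean norm and $\mu(f)=\int f\,d\mu$. The Sobolev space of order $\sigma$ for the Lebesgue measure is $H^\sigma$. The law of $X_0$ is $\rho=w\pi$, and $\mathrm{KL}_0=\int\log w\,d\rho$. The root mean square error of $f$ is
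$$\mathrm{err}_t(f)=\big(\mathbb E|\mu_t(f)-\pi(f)|^2\big)^{1/2}.$$

### 2.2 The Langevin diffusion

The Stein operator acts on vector fields by $\mathcal Tg=s\cdot g+\operatorname{div}g$. The Langevin generator is $\mathcal L=\mathcal T\nabla$. For $f\in L^2(\pi)$ with $\pi(f)=0$, set
$$\|f\|_{-1}=\sup\{\pi(f\phi):\ \phi\in C_c^\infty,\ \pi(|\nabla\phi|^2)\le1\}.$$
The asymptotic variance of $f$ under the Langevin diffusion is $2\|f\|_{-1}^2$. Integration by parts gives $\|\mathcal Tg\|_{-1}\le\|g\|_{L^2(\pi)}$.

### 2.3 Kernel Stein discrepancy and information gain

Let $k$ be a positive semi-definite kernel with reproducing kernel Hilbert space $\mathcal H_k$. Let $\mathcal H=\mathcal H_k^d$, with norm $\|\cdot\|$. The Stein feature of a point $x$ is the vector field
$$\xi(x)=k(\cdot,x)s(x)+\nabla_2k(\cdot,x)\in\mathcal H,\qquad \langle h,\xi(x)\rangle=\mathcal Th(x).$$
The KSD (Chwialkowski et al., 2016; Liu et al., 2016; Gorham and Mackey, 2017) is
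$$\mathrm{KSD}(\mu)=\Big\|\int\xi\,d\mu\Big\|=\sup_{\|h\|\le1}\mu(\mathcal Th).$$
Let $C_\mu=\int k(\cdot,x)\otimes k(\cdot,x)\,d\mu(x)$ be the covariance operator on $\mathcal H_k$. As in Gaussian process bandits (Srinivas et al., 2010), the information gain is
$$\Gamma(\mu,\lambda)=\log\det(I+\lambda C_\mu).$$

## 3 Sampling with a Stein memory

### 3.1 Continuous time dynamics

Fix $\alpha>0$. The state consists of a position $X_t$ and a vector field $b_t$, called the memory:
$$dX_t=(s+b_t)(X_t)\,dt+\sqrt2\,dB_t,\qquad b_t=b_0+\alpha\int_0^t\xi(X_r)\,dr. \tag{2}$$
We consider two initializations. The *empty memory* is $b_0=0$. The *Gaussian memory* has independent centered Gaussian coordinates with covariance $\alpha k$, independent of $X_0$ and $B$.

The first two assumptions below hold throughout. The third is used only where stated.

- **(A₁)** The density of $\pi$ is smooth and positive, and $s$ is Lipschitz.
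- **(A₂)** $k(x,y)=\kappa(x-y)$ with $\kappa\in C^4$ and $\kappa(0)=1$.
- **(A₃)** $\pi$ satisfies a Poincaré inequality: $\mathrm{Var}_\pi(\phi)\le C_P\,\pi(|\nabla\phi|^2)$.

Assumption (A₃) holds when $\mathcal L$ has discrete spectrum. Under (A₁), this is the case on the torus, and on $\mathbb R^d$ when $|s(x)|\to\infty$ at infinity.

**Lemma 1.** For either initialization, (2) has a unique solution, defined for all $t\ge0$.

### 3.2 Related work

The field $b_t-b_0$ is $\alpha t$ times the Stein variational direction of $\mu_t$ (Liu and Wang, 2016). The factor $t$ matters. Repulsion by the normalized occupation measure leads to a central limit theorem (Benaïm and Raimond, 2011).

When $s=0$, (2) is the self-repelling Brownian polymer, which is also a model of metadynamics. In that case, the Gaussian stationary law of the memory and its reversibility up to a change of sign are known (Bussi et al., 2006; Tarrès et al., 2012; Horváth et al., 2012). Benaïm and Gauthier (2017) prove ergodicity on compact manifolds for the uniform target and finitely many Laplace eigenfunctions. This yields errors of order $1/t$ for those functions. For infinitely many modes on the circle, Benaïm et al. (2015) construct an invariant law. Finite-dimensional feedback through $\mathcal T$ appears in the thermostats of Kusnezov et al. (1990).

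Proposition 5 below adapts these ideas to a general target and kernel. Stationarity alone does not cover the empty memory, which is singular with respect to the Gaussian law. For that case, we combine time reversal with the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011).

## 4 Theoretical properties of the dynamics

### 4.1 Rates from an empty memory

**Theorem 2.** With the empty memory, for all $\alpha,t>0$,
$$\mathbb E\exp\Big(\frac{\alpha t^2}{4}\mathrm{KSD}^2(\mu_t)-\frac d2\,\Gamma(\mu_t,\alpha t)-\log w(X_0)\Big)\le1 .$$
Consequently, with probability at least $1-\delta$,
$$\mathrm{KSD}^2(\mu_t)\le\frac{2d\,\Gamma(\mu_t,\alpha t)+4\log(w(X_0)/\delta)}{\alpha t^2},$$
and
$$\mathbb E\,\mathrm{KSD}^2(\mu_t)\le\frac{2d\,\mathbb E\Gamma(\mu_t,\alpha t)+4\,\mathrm{KL}_0}{\alpha t^2}. \tag{3}$$

The proof (Appendices B.2 and B.3) identifies $\frac{\alpha t^2}2\mathrm{KSD}^2(\mu_t)$ with a log-likelihood ratio. It compares the reversed path, started with memory $-b_t$, to the forward path, started with memory $0$. The parameter $-b_t$ depends on the path, so we replace it by a Gaussian mixture. This costs half of the ratio plus a log-determinant, and the remaining half is what the theorem bounds.

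The next result replaces the information gain of the trajectory by that of the target.

**Corollary 3.** Assume (A₃) and $\alpha dC_P\le1$. With the empty memory, for all $t>0$,
$$\mathbb E\,\mathrm{KSD}^2(\mu_t)\le\frac{8d\,\Gamma(\pi,\alpha t)+12\,\mathrm{KL}_0}{\alpha t^2}.$$
If $\mathcal L$ has discrete spectrum, the same bound holds for every $\alpha>0$ and all sufficiently large $t$.

**Lemma 4.** We have $\Gamma(\pi,\lambda)=o(\lambda)$ as $\lambda\to\infty$. If $\pi$ and the spectral measure of $\kappa$ both have an exponential moment, then $\Gamma(\pi,\lambda)=O((\log\lambda)^{2d+1})$.

Assumption (A₃) gives $\pi$ an exponential moment. The condition on $\kappa$ holds for Gaussian and inverse multiquadric kernels. For these kernels and $\mathrm{KL}_0<\infty$, Corollary 3 gives
$$\mathbb E\,\mathrm{KSD}(\mu_t)=O\big((\log t)^{d+1/2}/t\big). \tag{4}$$

### 4.2 Rates for general test functions

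With the Gaussian memory, the repulsion creates no bias and its strength does not grow.

**Proposition 5.** With the Gaussian memory and $X_0\sim\pi$, the pair $(X_t,b_t)$ has the same law as $(X_0,b_0)$ for all $t$. In particular, $X_t\sim\pi$ and $\mathbb E|b_t(X_t)|^2=\alpha d$.

**Theorem 6.** Assume (A₃) and $w\le W$. With the Gaussian memory, for all $f\in L^2(\pi)$ and $t>0$,
$$\mathrm{err}_t(f)\le\sqrt W\,\inf_{h\in\mathcal H}\Big\{\frac{2\|h\|}{\sqrt\alpha\,t}+\sqrt{\frac2t}\,\|f-\pi(f)-\mathcal Th\|_{-1}\Big\}.$$
If $\mathcal H_k$ is dense in $L^2(\pi)$, then $t\,\mathrm{err}_t(f)^2\to0$ for every $f\in L^2(\pi)$.

The choice $h=0$ recovers the variance of the Langevin diffusion. Any other $h$ acts as a control variate, which the sampler never has to compute. The density condition holds for Gaussian, inverse multiquadric and Matérn kernels.

**Corollary 7.** Let $\pi$ be strongly log-concave on $\mathbb R^d$, with all derivatives of $s$ bounded, and let $w$ be bounded. Let $k$ be a Matérn kernel with $\mathcal H_k=H^q(\mathbb R^d)$ for an integer $q>d/2+2$. If $f$ is smooth with bounded derivatives of orders $1,\dots,q+1$, then, with the Gaussian memory,
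$$\mathrm{err}_t(f)=O\big((\log t)^{d/4}/t\big).$$

### 4.3 Optimality among history-dependent drifts

Call a solution of (1) *$\Lambda$-admissible* if $c$ is progressively measurable for a filtration in which $B$ is a Brownian motion, and $\sup_r\mathbb E|c_r|^2\le\Lambda$. The drift and the initial law may depend on $\pi$ and on the horizon $t$, and may use extra randomness.

**Theorem 8.** Let $\mathcal X=\mathbb T^d$, let $\Lambda>0$, and let $\sigma\ge0$ be an integer. Set
$$r_t=t^{-\min\{1,\ \frac12+\frac{\sigma+1}d\}}.$$
There are constants $c,C,t_0>0$, depending only on $\pi,\sigma,\Lambda$, such that the following hold for $t\ge t_0$.

1. Every $\Lambda$-admissible process satisfies $\sup_{\|f\|_{H^\sigma}\le1}\mathrm{err}_t(f)\ge c\,r_t$.
2. For a suitable $\alpha$ and a trigonometric kernel of degree at most $t^{1/d}$, the process (2) with Gaussian memory and uniform $X_0$ is $\Lambda$-admissible and satisfies $\sup_{\|f\|_{H^\sigma}\le1}\mathrm{err}_t(f)\le C\,r_t$. If $\sigma+1=d/2$, this bound has an extra factor $\sqrt{\log t}$.

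## 5 Examples

**Constant memory.** For $k\equiv1$, the memory is the vector $b_0+\alpha\int_0^ts(X_r)\,dr$, and $\Gamma(\mu,\lambda)=\log(1+\lambda)$. For $\pi=\mathcal N(m,\Sigma)$ and the empty memory, (3) bounds the error of the time average $\bar X_t$:
$$\mathbb E|\Sigma^{-1}(\bar X_t-m)|^2\le\frac{2d\log(1+\alpha t)+4\,\mathrm{KL}_0}{\alpha t^2}.$$

**Multimodal targets.** Let $\pi$ be a finite Gaussian mixture with a common covariance. Then $|s(x)|\to\infty$, so (4) holds for every $\alpha$. For the inverse multiquadric kernel with exponent in $(-1,0)$, this KSD controls weak convergence (Gorham and Mackey, 2017). This does not imply fast transitions between distant modes, since the KSD is only weakly sensitive to their weights.

**Discussion.** A bounded amount of self-repulsion changes the exponent of Langevin Monte Carlo, and Theorem 8 shows that no other use of the history gives a better exponent on Sobolev classes. All our statements concern continuous time, with cost measured by elapsed time and by the mean square of the drift. We make no claim about the number of score evaluations needed by a discretization.

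## A Background

### A.1 Path measures

Fix $t>0$. Let $\mathbb W$ be the law on $C([0,t],\mathcal X)$ of the Langevin diffusion started from $\pi$. It is invariant under the reversal $\hat X_r=X_{t-r}$. A hat on a functional means that it is evaluated at $\hat X$. For a continuous adapted process $c$, set
$$\mathcal E[c]=\exp\Big(\frac12\int_0^tc_r\cdot(dX_r-s(X_r)dr)-\frac14\int_0^t|c_r|^2dr\Big).$$
This is the terminal value of a positive local martingale, so $\mathbb W(\mathcal E[c])\le1$.

Suppose that $c$ is a non-anticipating functional of the path, locally Lipschitz and of linear growth for the supremum norm. Then (1) has a unique global solution, with law $w(X_0)\mathcal E[c]\,\mathbb W$. This is Girsanov's theorem, applied up to the exit times of increasing balls.

### A.2 The diffusion operator

Under (A₁), $C_c^\infty$ is a core for the self-adjoint operator $\mathcal L$ on $L^2(\pi)$ (Bakry et al., 2014, Section 3.2). Under (A₃), $\mathcal L$ has a bounded inverse on centered functions. Hence, for each centered $f\in L^2(\pi)$, there are $\psi_n\in C_c^\infty$ with
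$$\mathcal L\psi_n\to f\ \text{ in }L^2(\pi),\qquad\|\nabla\psi_n\|_{L^2(\pi)}\to\|f\|_{-1}. \tag{5}$$
Moreover, $\|f\|_{-1}\le\sqrt{C_P}\,\|f\|_{L^2(\pi)}$. If the spectrum is discrete, the set
$$\mathcal K=\{\phi:\ \pi(\phi)=0,\ \pi(|\nabla\phi|^2)\le1\}$$
is compact in $L^2(\pi)$.

## B Proofs

### B.1 Proof of Lemma 1

The added drift is
$$b_t(X_t)=b_0(X_t)+\alpha\int_0^t\big[\kappa(X_t-X_r)s(X_r)-\nabla\kappa(X_t-X_r)\big]dr .$$
A positive definite $C^4$ function has bounded derivatives up to order four. On bounded time intervals, the integral is therefore a locally Lipschitz functional of the path with linear growth.

By (A₂), the Gaussian memory has $C^1$ sample paths. Its suprema over unit cubes are identically distributed with Gaussian tails, so it grows at most linearly by the Borel–Cantelli lemma. Appendix A.1 applies conditionally on $b_0$. ∎

### B.2 Time reversal and Gaussian mixtures

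Equip $\mathcal H$ with the inner product $\langle\cdot,\cdot\rangle_\alpha=\alpha^{-1}\langle\cdot,\cdot\rangle$, and fix an orthonormal basis $(e_j)$ for it. Let $A_r=\alpha\int_0^r\xi(X_q)\,dq$. Then
$$\langle h,\dot A_r\rangle_\alpha=\mathcal Th(X_r),\qquad\|A_t\|_\alpha^2=\alpha t^2\,\mathrm{KSD}^2(\mu_t).$$
Define the operator $V$ by $\langle h,Vh\rangle_\alpha=\int_0^t|h(X_r)|^2dr$. It acts as $\alpha tC_{\mu_t}$ on each coordinate, so
$$\log\det(I+V)=d\,\Gamma(\mu_t,\alpha t)\le\alpha dt.$$

For a vector field $g\in C_c^\infty$, consider under $\mathbb W$ the Stratonovich integrals
$$M=\alpha\int_0^tk(\cdot,X_r)\circ dX_r\in\mathcal H,\qquad S=\int_0^tA_r(X_r)\circ dX_r,\qquad S_g=\int_0^tg(X_r)\circ dX_r .$$
By (A₂), the map $x\mapsto k(\cdot,x)$ is $C^2$ into $\mathcal H_k$, so the integrands are continuous semimartingales. Each integral is the limit in probability of its trapezoidal sums on uniform partitions. For $M$, the convergence is in the norm of $\mathcal H$.

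For $u\in\mathcal H$, set
$$D(u)=\int_0^t\mathcal T(u+A_r)(X_r)\,dr=\tfrac12\|u+A_t\|_\alpha^2-\tfrac12\|u\|_\alpha^2$$
and
$$\ell(u,g)=\tfrac12\big(\langle u,M\rangle_\alpha+S+S_g\big)-\tfrac12D(u)-\tfrac t2\mu_t(\mathcal Tg)-\tfrac14\int_0^t|(u+A_r+g)(X_r)|^2dr. \tag{6}$$
For $v_r=u+A_r+g$, the Itô–Stratonovich formula reads
$$\int_0^t v_r(X_r)\cdot(dX_r-s(X_r)dr)=\int_0^t v_r(X_r)\circ dX_r-\int_0^t\mathcal Tv_r(X_r)\,dr .$$
Thus, for each fixed $u$, we have $e^{\ell(u,g)}=\mathcal E[(v_r(X_r))_r]$ almost surely.

Outside a null set that does not depend on $u$, (6) is a continuous quadratic function of $u$ with Hessian $-V/2$. We may therefore evaluate it at a path-dependent $u$.

**Lemma 9.** For each $g$, $\mathbb W$-almost surely, for all $u\in\mathcal H$,
$$\hat\ell(-u-A_t,0)=\ell(u,0)+D(u), \tag{7}$$
$$\ell(u,g)+\hat\ell(-u-A_t,g)=2\ell(u,0)+D(u)-t\,\mu_t\big(\mathcal Tg+\tfrac12|g|^2\big). \tag{8}$$

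*Proof.* We have $\hat A_r=A_t-A_{t-r}$, while $A_t$, $V$ and $\mu_t$ are unchanged by reversal. Reversing the trapezoidal sums, and using the invariance of $\mathbb W$, gives
$$\hat M=-M,\qquad\hat S_g=-S_g,\qquad\hat S=S-\langle A_t,M\rangle_\alpha .$$
Put $u'=-u-A_t$. Then
$$\langle u',\hat M\rangle_\alpha+\hat S=\langle u,M\rangle_\alpha+S,\qquad\hat D(u')=-D(u),\qquad u'+\hat A_r=-(u+A_{t-r}).$$
Substituting in (6),
$$\hat\ell(u',g)=\tfrac12\big(\langle u,M\rangle_\alpha+S-S_g\big)+\tfrac12D(u)-\tfrac t2\mu_t(\mathcal Tg)-\tfrac14\int_0^t|(u+A_r-g)(X_r)|^2dr .$$
Taking $g=0$ gives (7). Adding (6) and using the parallelogram identity gives (8). ∎

**Lemma 10.** For $\beta>0$, let
$$Z_\beta(g)=\det\big(I+\tfrac\beta2V\big)^{-1/2}\exp\Big(\sup_{u\in\mathcal H}\Big\{\ell(u,g)-\frac{\|u\|_\alpha^2}{2\beta}\Big\}\Big).$$
Then $\mathbb W(\hat Z_\beta(g))=\mathbb W(Z_\beta(g))\le1$.

*Proof.* Let $\mathcal H_n=\mathrm{span}(e_1,\dots,e_n)$, and let $V_n$ be the compression of $V$ to $\mathcal H_n$. Integrating $e^{\ell(u,g)}$ against $\mathcal N(0,\beta I)$ on $\mathcal H_n$ gives
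$$\det\big(I+\tfrac\beta2V_n\big)^{-1/2}\exp\Big(\max_{u\in\mathcal H_n}\Big\{\ell(u,g)-\frac{\|u\|_\alpha^2}{2\beta}\Big\}\Big).$$
By Fubini's theorem, this has $\mathbb W$-expectation at most one. Replacing $V_n$ by $V$ can only decrease it. By continuity, the maxima increase to the supremum over $\mathcal H$. Monotone convergence and reversibility conclude the proof. ∎

### B.3 Proof of Theorem 2

The law of the path is $w(X_0)e^{\ell(0,0)}\mathbb W$. Choose $u=-A_t$ in the supremum defining $\hat Z_2(0)$, and apply (7) with $D(0)=\frac12\|A_t\|_\alpha^2$:
$$\hat Z_2(0)\ge\det(I+V)^{-1/2}\exp\Big(\ell(0,0)+\tfrac12\|A_t\|_\alpha^2-\tfrac14\|A_t\|_\alpha^2\Big).$$
Integrating against $\mathbb W$ and using Lemma 10 gives the exponential inequality. The other two statements follow from Markov's and Jensen's inequalities. ∎

### B.4 Proof of Corollary 3

Assume $\mathrm{KL}_0<\infty$. Write $\lambda=\alpha t$, $G=\mathbb E\Gamma(\mu_t,\lambda)\le\lambda$, and $\bar\mu=\mathbb E\mu_t$.

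*Step 1: the Fisher information of $\bar\mu$.* By Lemma 10 and the Cauchy–Schwarz inequality, $(e^{\ell(0,g)}\hat Z_1(g))^{1/2}$ has $\mathbb W$-expectation at most one. Choose $u=-A_t$ in $\hat Z_1(g)$ and apply (8):
$$\big(e^{\ell(0,g)}\hat Z_1(g)\big)^{1/2}\ge\det(I+V)^{-1/4}\exp\Big(\ell(0,0)-\tfrac t4\mu_t(2\mathcal Tg+|g|^2)\Big).$$
Jensen's inequality under the law of the path gives, for all $g\in C_c^\infty$,
$$\bar\mu(-2\mathcal Tg-|g|^2)\le J:=\frac{dG+4\,\mathrm{KL}_0}{t}.$$
The measure $\bar\mu$ has a density $p$ with respect to $\pi$. By the Riesz representation theorem, $\nabla p=pv$ weakly for some $v$ with $\bar\mu(|v|^2)\le J$. Hence $\phi=\sqrt p$ satisfies $\pi(|\nabla\phi|^2)\le J/4$.

*Step 2: comparison of information gains.* Let
$$\theta_\lambda(x)=\langle k(\cdot,x),(I+\lambda C_\pi)^{-1}k(\cdot,x)\rangle_{\mathcal H_k}\in[0,1],\qquad a_\lambda=\sup_{\psi\in\mathcal K}\pi(\theta_\lambda\psi^2)\le C_P .$$
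Since $\phi^2\le2(\phi-\pi(\phi))^2+2$,
$$\bar\mu(\theta_\lambda)\le\tfrac12a_\lambda J+2\pi(\theta_\lambda).$$
Also, $\lambda\pi(\theta_\lambda)=\operatorname{tr}\big(\lambda C_\pi(I+\lambda C_\pi)^{-1}\big)\le\Gamma(\pi,\lambda)$. The concavity of $\log\det$ now gives
$$G\le\Gamma(\pi,\lambda)+\lambda\big(\bar\mu(\theta_\lambda)-\pi(\theta_\lambda)\big)\le2\Gamma(\pi,\lambda)+\tfrac12\alpha a_\lambda(dG+4\,\mathrm{KL}_0).$$
If $\alpha da_\lambda\le1$, then $G\le4\Gamma(\pi,\lambda)+4\,\mathrm{KL}_0/d$. Substituting in (3) proves the first claim.

For the second claim, $C_\pi$ is injective because $\pi$ has full support. Thus $\theta_\lambda\downarrow0$ pointwise as $\lambda\to\infty$. When $\mathcal K$ is compact, Dini's theorem applied to $\psi\mapsto\pi(\theta_\lambda\psi^2)$ gives $a_\lambda\to0$. Hence $\alpha da_{\alpha t}\le1$ for large $t$. ∎

### B.5 Proof of Lemma 4

The eigenvalues $l_1\ge l_2\ge\cdots$ of $C_\pi$ sum to one. By dominated convergence, $\lambda^{-1}\sum_j\log(1+\lambda l_j)\to0$.

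Write $\kappa(x)=\int e^{i\omega\cdot x}d\eta(\omega)$. The nonzero $l_j$ are also the eigenvalues of $\int\chi_x\otimes\chi_x\,d\pi(x)$ on $L^2(\eta)$, where $\chi_x(\omega)=e^{i\omega\cdot x}$.

For large $\lambda$, take $R=C\log\lambda$ with $C\ge1$ such that $\pi(|x|>R)+\eta(|\omega|>R)\le1/\lambda$. Set $n=\lceil e^2R^2\rceil$. When $|x|,|\omega|\le R$, the Taylor polynomial of degree $n-1$ approximates $e^{i\omega\cdot x}$ within $R^{2n}/n!\le e^{-n}\le1/\lambda$.

Let $E$ be the space of polynomials in $\omega$ of degree less than $n$, multiplied by $\mathbf 1_{|\omega|\le R}$. Its dimension is at most $n^d$, so
$$\sum_{j>n^d}l_j\le\int\operatorname{dist}^2(\chi_x,E)\,d\pi(x)\le2/\lambda .$$
Therefore $\Gamma(\pi,\lambda)\le n^d\log(1+\lambda)+2$. ∎

### B.6 Proof of Proposition 5

Represent the Gaussian memory as $b_0=\sum_j\zeta_je_j$, where the sequence $\zeta$ has the standard product Gaussian law $\mathbb G$. The partial sums $u_n$ converge almost surely, locally uniformly. We write $\langle\zeta,h\rangle_\alpha=\sum_j\zeta_j\langle e_j,h\rangle_\alpha$.

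By (6), for some $z\in\mathcal H$ depending on $g$ and on the path,
$$\ell(u,g)=\ell(0,g)+\langle u,z\rangle_\alpha-\tfrac14\int_0^t|u(X_r)|^2dr. \tag{9}$$
Hence $\ell(\zeta,g):=\lim_n\ell(u_n,g)$ exists $\mathbb G\otimes\mathbb W$-almost surely. By continuity of the Itô integral in probability, its exponential is the Girsanov density for the drift $b_0+A_r+g$. In particular, the joint law of $(\zeta,X)$ is
$$\mathbb P=e^{\ell(\zeta,0)}\,\mathbb G\otimes\mathbb W .$$

Let $a=(\langle A_t,e_j\rangle_\alpha)_j$, and set
$$\Theta(\zeta,X)=(-\zeta-a,\hat X),\qquad D(\zeta)=\langle\zeta,A_t\rangle_\alpha+\tfrac12\|A_t\|_\alpha^2 .$$
Apply the Cameron–Martin formula for each fixed path, then the symmetry of $\mathbb G$ and the reversibility of $\mathbb W$. For every measurable $F\ge0$, this gives
$$\int(F\circ\Theta)\,e^{-D}\,d(\mathbb G\otimes\mathbb W)=\int F\,d(\mathbb G\otimes\mathbb W). \tag{10}$$

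Identities (7) and (8) hold at $u_n$. They pass to the limit by (9), because the expansion of $A_t$ converges in $\mathcal H$ and $u_n$ converges uniformly along the path. In particular, $\ell(\cdot,0)\circ\Theta=\ell(\cdot,0)+D$.

Replacing $F$ by $Fe^{\ell(\cdot,0)}$ in (10) shows that $\Theta$ preserves $\mathbb P$. Thus $(X_t,\zeta+a)$ has law $\pi\otimes\mathbb G$. Since $\zeta+a$ is the coefficient sequence of $b_t$, the proposition follows. ∎

### B.7 Proof of Theorem 6

The law of the process has density $w(X_0)\le W$ with respect to $\mathbb P$. It therefore suffices to treat $w=1$.

For $h\in\mathcal H$,
$$t\,\mu_t(\mathcal Th)=\langle A_t,h\rangle_\alpha=\langle\zeta+a,h\rangle_\alpha-\langle\zeta,h\rangle_\alpha .$$
By Appendix B.6, both terms on the right have law $\mathcal N(0,\|h\|^2/\alpha)$. Taking expectations shows that $\pi(\mathcal Th)=0$. The triangle inequality gives
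$$\mathrm{err}_t(\mathcal Th)\le\frac{2\|h\|}{\sqrt\alpha\,t}. \tag{11}$$
Note that $\mathcal Th\in L^2(\pi)$, since $h$ and its derivatives are bounded and $s$ grows at most linearly.

Next let $g\in C_c^\infty$. By (10), the functions $e^{\ell(\cdot,g)}$ and $e^{\ell(\cdot,g)\circ\Theta-D}$ both have $\mathbb G\otimes\mathbb W$-integral at most one. So does their geometric mean. By (8), this says that
$$\mathbb E\exp\Big(-\tfrac t2\mu_t(\mathcal Tg)-\tfrac t4\mu_t(|g|^2)\Big)\le1 .$$
Replace $g$ by $\varepsilon g$ and expand at $\varepsilon=0$, which is allowed because the exponent is bounded. Each $X_r$ has law $\pi$, so the first-order term vanishes. The second-order term gives
$$\mathrm{err}_t(\mathcal Tg)^2\le\frac2t\,\|g\|_{L^2(\pi)}^2 .$$
We also have $\mathrm{err}_t(f)\le\|f\|_{L^2(\pi)}$. Taking $g=\nabla\psi_n$ from (5), we obtain $\mathrm{err}_t(f)\le\sqrt{2/t}\,\|f\|_{-1}$ for every centered $f\in L^2(\pi)$. Apply this to $f-\pi(f)-\mathcal Th$ and add (11). This proves the inequality of the theorem.

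It follows that
$$\limsup_{t\to\infty} t\,\mathrm{err}_t(f)^2\le2W\inf_h\|f-\pi(f)-\mathcal Th\|_{-1}^2 .$$
With $\psi_n$ given by (5) for $f-\pi(f)$,
$$\|f-\pi(f)-\mathcal Th\|_{-1}\le\sqrt{C_P}\,\|f-\pi(f)-\mathcal L\psi_n\|_{L^2(\pi)}+\|\nabla\psi_n-h\|_{L^2(\pi)} .$$
If $\mathcal H_k$ is dense in $L^2(\pi)$, both terms can be made arbitrarily small. ∎

### B.8 Proof of Corollary 7

Let $Y_r^x$ be the Langevin flow started at $x$, and let $m>0$ be the strong log-concavity constant. Then $|D_xY_r^x|\le e^{-mr}$.

For $j\ge2$, the derivative $D_x^jY_r^x$ solves the same contracting linear equation. Its forcing is a sum of products of at least two lower-order derivatives, with bounded coefficients. By induction, $|D_x^jY_r^x|\le C_je^{-mr}$. Hence
$$\psi(x)=-\int_0^\infty\big(\mathbb Ef(Y_r^x)-\pi(f)\big)dr$$
solves $\mathcal L\psi=f-\pi(f)$ and has bounded derivatives of orders $1,\dots,q+1$.

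Take $h=\chi(\cdot/R)\nabla\psi$, where $R\ge1$ and $\chi\in C_c^\infty$ equals one on the unit ball. Then $\|h\|^2\le CR^d$. Since $\pi$ has Gaussian tails, $\|\nabla\psi-h\|^2_{L^2(\pi)}\le Ce^{-cR^2}$. Apply Theorem 6 with $R^2=c^{-1}\log t$. ∎

### B.9 Proof of Theorem 8

In this proof, the constants implicit in $\lesssim$ and $\asymp$ depend only on $\pi$, $\sigma$ and $\Lambda$.

**Upper bound.** The uniform law has a bounded density $w\le W$ with respect to $\pi$. Set $\alpha=\Lambda/(Wd)$. By Proposition 5, the process is then $\Lambda$-admissible. Let $N=t^{1/d}$ and
$$\kappa(x)=\frac1{\Sigma_N}\sum_{|n|\le N}\frac{e^{in\cdot x}}{(1+|n|^2)^{\sigma+1}},\qquad\Sigma_N=\sum_{|n|\le N}(1+|n|^2)^{-\sigma-1}.$$

Let $\|f\|_{H^\sigma}\le1$. By elliptic regularity, the solution of $\mathcal L\psi=f-\pi(f)$ satisfies $\|\nabla\psi\|_{H^{\sigma+1}}\lesssim1$. Let $h$ be the Fourier truncation of $\nabla\psi$ to $|n|\le N$. Then
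$$\|h\|^2\lesssim\Sigma_N,\qquad\|\nabla\psi-h\|_{L^2(\pi)}\lesssim N^{-\sigma-1}.$$
Theorem 6 gives
$$\mathrm{err}_t(f)\lesssim t^{-1}\Sigma_N^{1/2}+t^{-1/2}N^{-\sigma-1}.$$
The sum $\Sigma_N$ is of order $N^{d-2\sigma-2}$, $\log N$ or $1$, according to whether $\sigma+1$ is below, equal to or above $d/2$. This proves the upper bound.

**Lower bound of order $1/t$.** Fix an admissible process, and let $e$ be its worst error over the unit ball of $H^\sigma$. Take $F(x)=(\cos x_1,\sin x_1)$, whose Jacobian $DF$ has Hilbert–Schmidt norm one. For $\tau\le t$, Itô's formula gives
$$t\big(\mu_t(F)-\pi(F)\big)=Y+\sqrt2\int_{t-\tau}^t(t-r)DF(X_r)\,dB_r+\int_{t-\tau}^t(t-r)\big(\mathcal LF(X_r)+DF(X_r)c_r\big)dr,$$
where $Y$ is determined at time $t-\tau$.

The stochastic integral is orthogonal to $Y$ and has $L^2$ norm $(2\tau^3/3)^{1/2}$. The last integral has $L^2$ norm $O(\tau^2)$. Choosing $\tau$ to be a small constant yields $e\gtrsim1/t$.

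**Lower bound of order $t^{-1/2-(\sigma+1)/d}$.** We use bumps with random signs, following Bakhvalov (1959). Let $K$ be a large constant, to be chosen, and let $N=\lceil(Kt)^{1/d}\rceil$. Divide the torus into $m=N^d$ equal cubes. In cube $a$, place a copy $\psi_a$ of a fixed nonzero smooth bump, rescaled to width $1/N$ with its height unchanged. Set
$$I_a=\int_0^t\mathcal L\psi_a(X_r)\,dr,\qquad Q_a=\int_0^t|\nabla\psi_a(X_r)|^2dr,\qquad v=tN^{2-d}.$$
We have $\pi(\mathcal L\psi_a)=0$ and $v_a:=t\,\pi(|\nabla\psi_a|^2)\asymp v$. For fixed $K$, we also have $v\ge1$ when $t$ is large.

Suppose that $e\le\varepsilon\,t^{-1/2}N^{-\sigma-1}$. For every choice of signs, the functions $\sum_a\pm\mathcal L\psi_a$ and $\sum_a\pm|\nabla\psi_a|^2$ have $H^\sigma$ norm $O(N^{\sigma+2})$. Averaging their squared errors over independent signs gives
$$\sum_a\mathbb EI_a^2+\sum_a\mathbb E(Q_a-v_a)^2\lesssim t^2e^2N^{2\sigma+4}\le\varepsilon^2mv. \tag{12}$$

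Let $M_a=\sqrt2\int_0^t\nabla\psi_a(X_r)\cdot dB_r$. For small $\varepsilon$, (12) and the Burkholder–Davis–Gundy inequality give
$$\sum_a\mathbb EM_a^2=2\sum_a\mathbb EQ_a\gtrsim mv,\qquad\sum_a\mathbb EM_a^4\lesssim\sum_a\mathbb EQ_a^2\lesssim mv^2 .$$
By Hölder's inequality,
$$\sum_a\mathbb E|M_a|\ge\frac{(\sum_a\mathbb EM_a^2)^{3/2}}{(\sum_a\mathbb EM_a^4)^{1/2}}\gtrsim m\sqrt v. \tag{13}$$

On the other hand, Itô's formula gives
$$M_a=\psi_a(X_t)-\psi_a(X_0)-I_a-\int_0^tc_r\cdot\nabla\psi_a(X_r)\,dr .$$
The supports are disjoint, so $\sum_a|\psi_a|\lesssim1$ and $\sum_a|\nabla\psi_a|\lesssim N$. Using (12) and admissibility,
$$\sum_a\mathbb E|M_a|\lesssim1+\varepsilon m\sqrt v+Nt .$$
Since $m\sqrt v=N\sqrt{tm}\ge\sqrt K\,Nt$, this contradicts (13) for $K$ large and $\varepsilon$ small, both independent of $t$ and of the process. For these constants, $e>\varepsilon\,t^{-1/2}N^{-\sigma-1}$, which is of order $t^{-1/2-(\sigma+1)/d}$. Together with $e\gtrsim1/t$, this gives $e\gtrsim r_t$. ∎
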